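\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\biboptions{numbers,sort&compress}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rk}[thm]{Remark}

\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ra}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Sharp Thresholds for Prior-Based Dimension Reduction\\ of Bayesian Inverse Problems with Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dimension reduction for function-space sampling rests on the belief that the posterior has a small intrinsic dimension. The usual guarantees measure this dimension through derivatives of the likelihood. For a Gaussian prior and an arbitrary measurable likelihood, we determine the worst-case dimension needed by a random subspace that is chosen from the prior alone.

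Consider the sphere of unit-norm linear combinations of $n$ independent prior draws. We prove that it meets any given set of prior probability $e^{-D}$ with high probability once $n-2D\gg\sqrt n$, and we obtain the optimal exponent for the probability of failure. It follows that every posterior has a corrected potential for which sampling on this sphere has total variation error at most $(2+o(1))\KL/n$, where $\KL$ is the relative entropy of the posterior with respect to the prior. In infinite dimensions, no subspace chosen independently of the likelihood improves the constant $2$ in the worst case. For posterior densities bounded by $e^L$, the minimax error falls from one to zero at $n=2L$, within a window of order $\sqrt L$. The corrected potential is obtained by an existence argument. If the original potential is used instead, the worst-case threshold is of order $L^2$. Above that threshold, the Gibbs sampler on these spheres has spectral gap at least $1/128$.
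\end{abstract}

\end{frontmatter}

\section{Introduction}

The unknown in a PDE-constrained inverse problem is a function, but the data carry a limited amount of information about it. Function-space MCMC methods \citep{cotter13,beskos17} are designed to remain efficient under mesh refinement. Dimension reduction aims at more: it confines the difficult part of the computation to a small subspace. The subspace is usually found from derivatives of the likelihood, as with likelihood-informed subspaces (LIS) \citep{cui16} and active subspaces \citep{constantine16}. Lan \cite{lan19} accelerates geometric MCMC in this way. That work distinguishes \emph{prior-based} reduction, which can be prepared in advance and suits weakly informative data, from \emph{likelihood-based} reduction, which it recommends otherwise. The distinction raises a basic question. How large does a prior-based subspace have to be when the data are informative and the posterior is far from Gaussian?

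Existing error bounds do not answer this question. Those in \cite{lan19} compare proposals through the first discarded eigenvalue of a Hessian. Those in \cite{zahm22,cuitong22} control the posterior through the discarded eigenvalues of a gradient covariance. They need a differentiable likelihood, and the rank of such a fixed subspace cannot be bounded in terms of the information gain (Section \ref{sec:fixed}). Importance sampling from the prior needs no smoothness, but it takes about $e^{\KL}$ draws when the log-density is concentrated \citep{chatterjee18}.

There is an intermediate possibility, which is to \emph{combine} prior draws linearly. Gradual deformation \citep{hu00} and random mixing \citep{bardossy16} search over unit-norm combinations of prior draws. Elliptical slice sampling \citep{murray10} moves on the circle generated by two elements. Ensemble Kalman inversion stays in the span of its initial ensemble \citep{iglesias13}.

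In this paper we show that $n$ prior draws, combined in this way, can do the work of about $e^{n/2}$ independent draws, whatever the likelihood. The closest mathematical result that we know is the sampling theorem of Klartag and Regev \cite{klartag11}. They use hypercontractivity to show that a random subspace of dimension $N/2$ in $\R^N$ sees nearly the correct measure of any subset of the sphere of measure at least $\exp(-cN^{1/3})$. Unit-norm combinations of Gaussian vectors are also used in \cite{ghazi18} to reduce the dimension of polynomials. Gordon's theorem \citep{gordon88} gives a condition for a random subspace to \emph{miss} a set, and it has a converse for convex cones \citep{amelunxen14}. Our estimate is one-sided, unlike that of \cite{klartag11}. In return it covers arbitrary sets of exponentially small measure, as the forbidden intersection theorems of combinatorics do \citep{frankl87}, and its exponent is sharp.

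We make three contributions, all for Gaussian priors and without smoothness, convexity or unimodality of the likelihood. First, we prove a sharp lower-tail inequality for the measure of a random spherical section of any set. Second, we deduce the minimax error of prior-based reduction in infinite dimensions. It is $(1+o(1))\min\{1,2K/n\}$ over posteriors with relative entropy at most $K\ge1$, and it has a sharp threshold at $n=2L$ over posteriors with density at most $e^L$. The upper bounds use a corrected potential, whose existence we prove without giving a way to compute it. Third, we show that the worst-case threshold with the uncorrected potential is of order $L^2$, and that a Gibbs sampler on random spheres has a universal spectral gap above it. These results concern the dimension of the reduced problem. We do not bound the cost of solving that problem.

Section \ref{sec:review} fixes the setting. Section \ref{sec:DR} states the section inequality and the minimax results. Section \ref{sec:alg} treats the uncorrected potential and the Gibbs sampler. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

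\section{Review of Background}\label{sec:review}

\subsection{Bayesian Inverse Problems}

Let $\X$ be a separable Hilbert space, of finite or infinite dimension. The prior is $\mu_0=\mathcal N(0,\mathcal C)$, with $\mathcal C$ positive and trace class. We write $v_1(u),v_2(u),\dots$ for the whitened coordinates of $u$ in an eigenbasis of $\mathcal C$. They are independent standard normal variables under $\mu_0$. The posterior $\mu$ is given by
\[
\varrho(u):=\frac{d\mu}{d\mu_0}(u)=\frac1Z\,e^{-\Phi(u)},\qquad 0<Z<\infty ,
\]
where the potential $\Phi:\X\to\R\cup\{+\infty\}$ is only assumed to be Borel measurable. Thus a posterior is any probability measure that is absolutely continuous with respect to $\mu_0$. We write $\mu(f)=\int f\,d\mu$. The \emph{information gain} is $\KL(\mu)=\mu(\log\varrho)$, and $\TV(\mu,\pi)=\sup_A|\mu(A)-\pi(A)|$. Logarithms are natural.

\subsection{Spheres of Prior Draws}

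Fix $n\ge4$, and let $\sigma$ be the uniform probability measure on the unit sphere $\Sp\subset\R^n$. For $U=(u_1,\dots,u_n)\in\X^n$ and $\theta\in\Sp$, put $U\theta=\sum_j\theta_ju_j$. The symbols $\Pb$ and $\E$ refer to $U\sim\mu_0^{\otimes n}$ and to any auxiliary variables. For each fixed $\theta$, the element $U\theta$ has law $\mu_0$. Define
\[
\Ra f(U)=\int f(U\theta)\,\sigma(d\theta),\qquad \sigma_A(U)=\sigma\{\theta:U\theta\in A\} .
\]
Then $\E\,\Ra f=\mu_0(f)$ and $\E\,\sigma_A=\mu_0(A)$.

Given a potential $W$, the \emph{reduced sampler} draws $U\sim\mu_0^{\otimes n}$, draws
\begin{equation}\label{eq:reduced}
\theta\sim\frac{e^{-W(U\theta)}\,\sigma(d\theta)}{\Ra(e^{-W})(U)} ,
\end{equation}
and returns $U\theta$. If the denominator is zero or infinite, it returns $u_1$. We denote the law of the output by $\pi_W$. The only nontrivial step is \eqref{eq:reduced}, a sampling problem in $n-1$ dimensions.

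The following constants are used throughout:
\[
a=\frac{n-1}2,\qquad a_0=\frac12\log(en),\qquad n_*=2(a-a_0)=n-\log(e^2n)>0 .
\]

\section{Dimension Reduction}\label{sec:DR}

\subsection{A Sharp Inequality for Random Sections}

The identity $\E\,\sigma_A=\mu_0(A)$ says little about a typical section of a rare set, because the mean may come from exceptional $U$. Our first theorem bounds the typical section from below.

\begin{thm}\label{thm:section}
Let $A\subset\X$ be a Borel set with $\mu_0(A)\ge e^{-D}$, and let $0<b\le1$. For every $\kappa>0$,
\begin{equation}\label{eq:chernoff}
\Pb\big(\sigma_A\le(1-b)^a\big)\le e^{\kappa(D+a_0)}(1+\kappa b)^{-a}.
\end{equation}
If $r:=(D+a_0)/(ab)<1$, this probability is at most $(re^{1-r})^a$. In particular, if $2D<n_*$,
\begin{equation}\label{eq:hit}
\Pb(\sigma_A=0)\le\exp\Big\{-\frac{(n_*-2D)^2}{4n}\Big\}.
\end{equation}
\end{thm}

\begin{rk}
Half-spaces attain the exponent. Let $A=\{v_1\ge s\}$ have measure $e^{-D}$, so that $s^2=2D-O(\log D)$ for large $D$. The variable $\sum_jv_1(u_j)^2$ has law $\chi^2_n$, and $\sigma\{\theta_1\ge x\}\le(1-x^2)^a$ for $0\le x\le1$. The probability in \eqref{eq:chernoff} is therefore at least $\Pb(\chi_n^2\le s^2/b)$. By Cram\'er's theorem this equals $(re^{1-r})^ae^{o(n)}$ when $n\to\infty$ with $b$ and $r\in(0,1)$ fixed.
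\end{rk}

\begin{rk}
Apply \eqref{eq:hit} to a sublevel set of $\Phi$. If $n-2D\gg\sqrt n$, then with high probability some unit-norm combination of $n$ prior draws fits the data at least as well as the $e^{-D}$ quantile of the misfit under the prior. This is a guarantee on the search space of gradual deformation and random mixing, for every forward model. If instead $\X=\R^N$, $\mathcal C=I$ and $A$ is a cone, \eqref{eq:hit} bounds the probability that a uniformly random $n$-dimensional subspace misses a subset of $\mathbb S^{N-1}$ of measure $e^{-D}$.
\end{rk}

Theorem \ref{thm:section} is a case of a functional inequality. For a probability measure $w$ on $\Sp$, let $H(w)\in[0,\infty]$ be its relative entropy with respect to $\sigma$. For $\kappa>0$ and $h\in[0,\infty]$, define
\begin{equation}\label{eq:Gamma}
\ell(h)=1-e^{-(h+a_0)/a},\qquad \Gamma(h)=a\log\frac{1+\kappa\ell(h)}{1+\kappa\ell(0)} .
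\end{equation}
The function $\Gamma$ is increasing and bounded, and $\Gamma(0)=0$. Since $\ell(0)\le a_0/a$,
\begin{equation}\label{eq:Gammalow}
\Gamma(h)\ge a\log(1+\kappa\ell(h))-\kappa a_0 .
\end{equation}

\begin{thm}\label{thm:functional}
Let $\kappa>0$, and let $f:\X\to[0,1]$ and $g:\X^n\to[0,1]$ be Borel functions. Put
\[
J_{f,g}(U,w)=\kappa\int\log f(U\theta)\,w(d\theta)+\log g(U)-\Gamma(H(w)) .
\]
Then
\begin{equation}\label{eq:functional}
\kappa\log\mu_0(f)+\log\E\,g(U)\le\max\Big\{-\Gamma(\infty),\ \sup_{U,w}J_{f,g}(U,w)\Big\},
\end{equation}
where the supremum is over all $U\in\X^n$ and all probability measures $w$ on $\Sp$.
\end{thm}
\begin{proof}
See \ref{apx:functional}.
\end{proof}

\begin{rk}
The proof applies a maximum principle along the heat flow, in the manner of Borell's proof of the Ehrhard inequality \citep{borell03}. The additional device is to maximize over a \emph{measure} $w$ on the sphere, with a bounded concave penalty on its entropy. If $w$ has finite entropy, the points $U\theta$ respond differently to a perturbation of $U$. Reweighting them then gives a second-order gain, and $\Gamma$ is chosen so that this gain pays for the gradient terms of the flow.
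\end{rk}

\begin{proof}[Proof of Theorem \ref{thm:section}]
Take $f=1_A$ and $g=1_F$, where $F=\{\sigma_A\le(1-b)^a\}$. Then $J_{f,g}(U,w)=-\infty$ unless $U\in F$ and $w$ is carried by $\{\theta:U\theta\in A\}$. In that case $H(w)\ge-\log\sigma_A(U)\ge-a\log(1-b)$, so $\ell(H(w))\ge b$. By \eqref{eq:Gammalow}, the right side of \eqref{eq:functional} is at most $\kappa a_0-a\log(1+\kappa b)$. This proves \eqref{eq:chernoff}. The choice $\kappa b=1/r-1$ gives $(re^{1-r})^a$. For \eqref{eq:hit}, take $b=1$ and use $\log r+1-r\le-(1-r)^2/2$.
\end{proof}

\subsection{Reduction of the Posterior}

We now ask for a point of the sphere that has the posterior law. Define the error of the best reduced sampler by
\[
\delta_n(\mu)=\inf\big\{\TV(\pi_W,\mu):\ W:\X\to\R\ \text{bounded and Borel}\big\}.
\]
We call $W$ a \emph{corrected potential}. It may depend on $\mu$ and $n$, but it is a single function on $\X$ and does not depend on the draws $U$.

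\begin{thm}\label{thm:reduction}
For every posterior $\mu$,
\begin{equation}\label{eq:hall}
\delta_n(\mu)=\sup_A\big\{\mu(A)-\Pb(\sigma_A>0)\big\},
\end{equation}
where the supremum is over Borel sets. Moreover,
\begin{equation}\label{eq:KLbound}
\delta_n(\mu)\le\frac{2\,\KL(\mu)}{n_*},
\end{equation}
and for every $L\ge0$ with $2L<n_*$,
\begin{equation}\label{eq:Lbound}
\delta_n(\mu)\le\mu(\varrho>e^L)+\exp\Big\{-\frac{(n_*-2L)^2}{4n}\Big\}.
\end{equation}
\end{thm}
\begin{proof}
See \ref{apx:reduction}.
\end{proof}

\begin{rk}
Suppose that $\KL(\mu)$ is large and that $\log\varrho=(1+o(1))\KL(\mu)$ with posterior probability $1-o(1)$. This is the regime in which importance sampling needs about $e^{\KL(\mu)}$ prior draws \citep{chatterjee18}. By \eqref{eq:Lbound}, the sphere generated by $(2+o(1))\KL(\mu)$ draws already carries an asymptotically exact posterior sample.
\end{rk}

\subsection{Optimality among Prior-Based Reductions}

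A \emph{prior-based reduction} of dimension $n$ is the span $V$ of $n$ random elements of $\X$ whose joint law does not depend on the likelihood. The span of $n$ prior draws is one example. Another is the span of the first $n-1$ Karhunen--Lo\`eve modes and one prior draw of the remaining modes. Define
\[
\err(V,\mu)=\inf\big\{\TV(\mathrm{Law}(u),\mu):\ u\in V\ \text{almost surely}\big\}.
\]
The infimum allows every randomized rule for selecting $u$, with full knowledge of $\mu$ and unlimited computation. For the span of $n$ prior draws, $\err(V,\mu)\le\delta_n(\mu)$.

\begin{thm}\label{thm:minimax}
Let $\X$ be infinite-dimensional, and let $V$ range over prior-based reductions of dimension $n$. The following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] Uniformly in $K\ge1$,
\[
\inf_V\ \sup_{\KL(\mu)\le K}\err(V,\mu)=(1+o(1))\min\Big\{1,\frac{2K}n\Big\}.
\]
\item[(ii)] For any sequence $L=L_n\ge0$,
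\[
\inf_V\ \sup_{\varrho\le e^L}\err(V,\mu)\longrightarrow
\begin{cases}0,&\text{if }(n-2L)/\sqrt n\to+\infty,\\ 1,&\text{if }(n-2L)/\sqrt n\to-\infty.\end{cases}
\]
\end{itemize}
In both parts, the span of $n$ independent prior draws attains the upper bound.
\end{thm}
\begin{proof}
See \ref{apx:minimax}.
\end{proof}

\section{Dimension Reduced Algorithms}\label{sec:alg}

In practice the potential at hand is $\Phi$ itself. The law $\pi_\Phi$ is biased, because it gives every sphere the same weight regardless of how well that sphere explains the data. The bias can be removed by including the current state among the draws and iterating.

\begin{alg}[Gibbs sampler on random spheres]\label{alg:gibbs}
Given the current state $u$:
\begin{enumerate}
\item Set $u_1=u$, and draw $u_2,\dots,u_n$ independently from $\mu_0$.
\item Draw $\theta$ from \eqref{eq:reduced} with $W=\Phi$.
\item Move to $U\theta$.
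\end{enumerate}
\end{alg}

This is the $n$-dimensional form of the construction behind elliptical slice sampling \citep{murray10}, with the conditional draw performed exactly. Denote its kernel by $P_n$, so that $\mu_0P_n=\pi_\Phi$.

The law of $U$ is invariant under $U\mapsto UO$ for orthogonal $O\in\R^{n\times n}$. Averaging over $O$ shows that
\begin{equation}\label{eq:plant}
\E\big[f(u_1)\,T(U)\big]=\E\big[\Ra f(U)\,T(U)\big]
\end{equation}
whenever $f,T\ge0$ and $T$ has the same invariance. It follows that, with $0/0=0$,
\begin{equation}\label{eq:flow}
Q(A,B):=\int_AP_n(u,B)\,\mu(du)=\E\,\frac{\Ra(\varrho1_A)\,\Ra(\varrho1_B)}{\Ra\varrho}.
\end{equation}
Hence $P_n$ is reversible with respect to $\mu$ and positive semidefinite on $L^2(\mu)$. We write $\gap(P_n)$ for one minus its norm on the mean-zero functions.

\begin{thm}\label{thm:gibbs}
There are absolute constants $C_0,C,c>0$ such that the following hold.
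\begin{itemize}
\item[(i)] For every posterior, $\TV(\pi_\Phi,\mu)\le(8\,\KL(\mu)+20)/\sqrt n$.
\item[(ii)] If $\varrho\le e^L$ with $L\ge1$, and $n\ge C_0L^2$, then $\gap(P_n)\ge1/128$.
\item[(iii)] For every $L\ge4$ there is a posterior with $\varrho\le e^L$ such that, for all $n$,
\[
\gap(P_n)\le Ce^{-c\min\{L,\,L^2/n\}},\qquad \TV(\pi_\Phi,\mu)\ge\tfrac12-Ce^{-c\min\{L,\,L^2/n\}} .
\]
\end{itemize}
\end{thm}
\begin{proof}
See \ref{apx:gibbs}.
\end{proof}

\begin{rk}
If $\Phi\ge0$, part (ii) applies with $L=\max\{1,\log(1/Z)\}$. The known dimension-independent gaps for pCN \citep{hairer14,kim26} have constants that depend on the potential. Here the gap is universal, however many modes the posterior has, and the potential enters only through the size of the reduced problem. We have not tried to make $C_0$ small.
\end{rk}

\begin{rk}
In the range $L\ll n\ll L^2$, Theorem \ref{thm:reduction} says that the sphere carries an almost exact sample of every posterior with $\varrho\le e^L$. Part (iii) says that restricting Bayes' formula to the sphere can nevertheless miss half of the posterior mass. In this range the failure comes from the weights and not from the subspace.
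\end{rk}

\section{Examples}\label{sec:examples}

\subsection{Nonlinear Forward Maps with Gaussian Noise}

Let $y=\mathcal G(u)+\eta$, with $\mathcal G:\X\to\R^m$ and $\eta\sim\mathcal N(0,\Sigma)$ independent of $u\sim\mu_0$. Write $\mu^y$ for the posterior.

\begin{cor}\label{cor:noise}
If $\Sigma$ is positive definite and $\mathcal G$ is square integrable under $\mu_0$, then
\[
\E_y\,\delta_n(\mu^y)\le\frac1{n_*}\log\det\big(I_m+\Sigma^{-1}\mathrm{Cov}_{\mu_0}(\mathcal G)\big).
\]
\end{cor}
\begin{proof}
The mean of $\KL(\mu^y)$ is the mutual information between $u$ and $y$. It equals the differential entropy of $y$ minus that of $\eta$. The entropy of $y$ is at most that of a Gaussian with covariance $\Sigma+\mathrm{Cov}_{\mu_0}(\mathcal G)$. Now apply \eqref{eq:KLbound}.
\end{proof}

For linear $\mathcal G$, the log-determinant is $\sum_i\log(1+\lambda_i)$, where $\lambda_i$ are the eigenvalues of the prior-preconditioned Gauss--Newton Hessian used in \cite{lan19,cui16}. So these eigenvalues bound the required dimension even when no eigenfunction is computed. For nonlinear $\mathcal G$ and $\Sigma=\sigma_\eta^2I_m$, the log-determinant is at most $m\log\big(1+\mathrm{tr}\,\mathrm{Cov}_{\mu_0}(\mathcal G)/(m\sigma_\eta^2)\big)$. At a fixed accuracy, the required dimension thus grows at most logarithmically as the noise decreases. This covers the discretized elliptic problem of \cite{lan19}, where $m=25$.

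\subsection{A Posterior with No Small Fixed Subspace}\label{sec:fixed}

Let $N\ge4$. Obtain $\mu$ from $\mu_0$ by changing the variance of $v_1,\dots,v_N$ from $1$ to $1-N^{-1/2}$. Then $\KL(\mu)\le1/2$, so $\delta_n(\mu)\le1/n_*$ for every $N$.

Now take any approximation that keeps the prior on the orthogonal complement, in whitened coordinates, of a fixed subspace of dimension at most $N/2$. This complement contains $d\ge N/2$ orthonormal directions in the span of the first $N$ coordinates. The sum of squares along them has law $\chi^2_d$ under the approximation and $(1-N^{-1/2})\chi^2_d$ under $\mu$. By the central limit theorem, the total variation error stays bounded away from zero as $N\to\infty$. So no analogue of \eqref{eq:KLbound} holds for such approximations, even if the fixed subspace is chosen with knowledge of the likelihood.

\section{Conclusion and Discussion}\label{sec:conclusion}

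For a Gaussian prior in infinite dimensions and posterior densities bounded by $e^L$, prior-based reduction needs $(2+o(1))L$ dimensions in the worst case, and independent prior draws achieve this. If the original potential is simply restricted to the sphere, the worst-case dimension is of order $L^2$.

Three questions remain. The first is how to compute a corrected potential. The proof obtains it as a near-minimizer of a convex functional, which suggests learning it during a burn-in period, as is done for a global LIS. The second concerns the reduced problem \eqref{eq:reduced}. It can be multimodal, and an efficient solver needs assumptions on the likelihood. The third is whether Theorem \ref{thm:section} has an exact isoperimetric form: among sets of given Gaussian measure, does the complement of a symmetric slab maximize $\Pb(\sigma_A=0)$?

\appendix

\section{Proof of Theorem \ref{thm:functional}}\label{apx:functional}

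We first show that a measure of small entropy cannot concentrate near an axis.

\begin{lem}\label{lem:entropy}
If $H(w)<\infty$, the largest eigenvalue $\lambda$ of $S=\int\theta\theta^{\mathsf T}w(d\theta)$ satisfies $\lambda\le\ell(H(w))$.
\end{lem}
\begin{proof}
Let $Y=R\theta$, where $\theta\sim w$ and $R\sim\chi_n$ are independent. The relative entropy of the law of $Y$ with respect to $\mathcal N(0,I_n)$ is $H(w)$. Also $\E\,YY^{\mathsf T}=nS$, which has trace $n$. The differential entropy of $Y$ therefore equals $\frac n2\log(2\pi e)-H(w)$. It is at most $\frac12\log\det(2\pi e\,nS)$. Applying the arithmetic-geometric mean inequality to the other $n-1$ eigenvalues gives
\[
e^{-2H(w)}\le\det(nS)\le n\lambda\Big(\frac{n(1-\lambda)}{n-1}\Big)^{n-1}\le en\,(1-\lambda)^{n-1}.
\]
This rearranges to $\lambda\le\ell(H(w))$.
\end{proof}

From \eqref{eq:Gamma} we have $\ell'=(1-\ell)/a$, and hence
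\begin{equation}\label{eq:Gammaprime}
\Gamma'(h)=\frac{\kappa(1-\ell(h))}{1+\kappa\ell(h)}>0,\qquad\Gamma''(h)\le0,\qquad 0\le h<\infty .
\end{equation}
We may assume that $\mu_0(f)>0$ and $\E\,g>0$, since otherwise there is nothing to prove.

\medskip\noindent\emph{Step 1: continuous functions in finite dimensions.}
Suppose that $\X=\R^N$. Whitening commutes with $U\mapsto U\theta$, so we may take $\mu_0=\mathcal N(0,I_N)$. We regard $U$ as an $N\times n$ matrix and use the Frobenius norm. Suppose also that $f$ is continuous and bounded away from zero, and that $g$ is continuous with compact support. For $0\le t\le1$, let
\[
\varphi_t(x)=\log\E f(x+\sqrt{1-t}\,\xi),\qquad\psi_t(U)=\log\E\,g(U+\sqrt{1-t}\,\Xi),
\]
where the expectations are over standard Gaussian $\xi\in\R^N$ and $\Xi\in\R^{N\times n}$. Both functions are jointly continuous with values in $[-\infty,0]$. For $t<1$ they are finite and smooth, and
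\begin{equation}\label{eq:heat}
\partial_t\varphi=-\tfrac12\big(\Delta\varphi+|\nabla\varphi|^2\big),\qquad
\partial_t\psi=-\tfrac12\big(\Delta\psi+|\nabla\psi|^2\big).
\end{equation}
Fix $\eps>0$ and define
\[
M(t,U,w)=\kappa\int\varphi_t(U\theta)\,w(d\theta)+\psi_t(U)-\Gamma(H(w))+\eps t .
\]
The probability measures on $\Sp$ form a weakly compact set, on which $H$ is lower semicontinuous. So $M$ is upper semicontinuous. Also $\psi_t(U)\to-\infty$ as $|U|\to\infty$, uniformly in $t$. Therefore $M$ attains its maximum at some point $(t,U,w)$. We claim that
\begin{equation}\label{eq:claim}
t=1\qquad\text{or}\qquad H(w)=\infty .
\end{equation}

Suppose to the contrary that $t<1$ and $h:=H(w)<\infty$. Put
\[
q(\theta)=\nabla\varphi_t(U\theta),\qquad G=\int|q|^2\,dw,\qquad B=\int q(\theta)\,\theta^{\mathsf T}\,w(d\theta),\qquad
\Lambda=\kappa\int(\Delta\varphi_t)(U\theta)\,w(d\theta)+\Delta\psi_t(U).
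\]
The first-order condition in $U$ is $\nabla\psi_t(U)=-\kappa B$. The right derivative of $M$ in $t$ is nonpositive, so \eqref{eq:heat} gives
\begin{equation}\label{eq:time}
2\eps\le\Lambda+\kappa G+\kappa^2|B|^2 .
\end{equation}

Next we vary $U$ and $w$ together. Let $E_{ij}$ be a matrix unit, so that $E_{ij}\theta=\theta_je_i$. Let $z$ be a bounded function on $\Sp$ with $\int z\,dw=0$. For small $|s|$, the measure $w_s=(1+sz)w$ is a probability measure, and
\[
H(w_s)=h+s\int z\log\frac{dw}{d\sigma}\,dw+\int(1+sz)\log(1+sz)\,dw .
\]
This is a smooth function of $s$, with second derivative $\int z^2dw$ at zero. The function $s\mapsto M(t,U+sE_{ij},w_s)$ has a maximum at zero, so its second derivative there is nonpositive. That derivative contains the term $-\Gamma''(h)\big(\frac{d}{ds}H(w_s)|_{s=0}\big)^2$, which is nonnegative and may be dropped. We obtain
\[
\kappa\int\theta_j^2\,(\partial_i^2\varphi_t)(U\theta)\,dw+\frac{\partial^2\psi_t}{\partial U_{ij}^2}(U)
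+2\kappa\int z\,q_i\theta_j\,dw-\Gamma'(h)\int z^2\,dw\le0 .
\]
Choose $z=\kappa(q_i\theta_j-B_{ij})/\Gamma'(h)$. The last two terms then add up to $\kappa^2\,\mathrm{Var}_w(q_i\theta_j)/\Gamma'(h)$. Summing over $i$ and $j$, and using $|\theta|=1$, gives
\begin{equation}\label{eq:space}
\Lambda+\frac{\kappa^2}{\Gamma'(h)}\big(G-|B|^2\big)\le0 .
\end{equation}

For a unit vector $x\in\R^n$, the Cauchy--Schwarz inequality and Lemma \ref{lem:entropy} give
\[
\Big(\int q_i\,\langle\theta,x\rangle\,dw\Big)^2\le\ell(h)\int q_i^2\,dw .
\]
Maximizing over $x$ and summing over $i$ yields $|B|^2\le\ell(h)G$. Combining this with \eqref{eq:time} and \eqref{eq:space},
\[
2\eps\le\kappa G\Big[1+\kappa\ell(h)-\frac{\kappa(1-\ell(h))}{\Gamma'(h)}\Big].
\]
The bracket is zero by \eqref{eq:Gammaprime}. This contradiction proves \eqref{eq:claim}.

If $t=1$, the maximum of $M$ is at most $\sup J_{f,g}+\eps$. If $H(w)=\infty$, it is at most $-\Gamma(\infty)+\eps$, because $\varphi,\psi\le0$. On the other hand, the maximum is at least $M(0,0,\sigma)$, which is the left side of \eqref{eq:functional}. Letting $\eps\to0$ completes this step.

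\medskip\noindent\emph{Step 2: upper semicontinuous functions.}
Let $\X$ be general, and let $f,g$ be upper semicontinuous with compact supports. Let $\Pi_k$ be the orthogonal projection onto the first $k$ eigenfunctions of $\mathcal C$, with $\Pi_k=I$ if $k\ge\dim\X$. It acts on $\X^n$ componentwise. Define
\begin{align*}
f_k(u)&=\max\Big\{\frac1k,\ \sup_{u'\in\mathrm{supp}f}\big[f(u')-k|\Pi_k(u-u')|\big]\Big\},\\
g_k(U)&=\max\Big\{0,\ \sup_{U'\in\mathrm{supp}\,g}\big[g(U')-k|\Pi_k(U-U')|\big]\Big\}.
\end{align*}
These functions are continuous, take values in $[0,1]$, dominate $f$ and $g$, and decrease with $k$. They converge pointwise to $f$ and $g$. Indeed, if $u'_k\in\mathrm{supp}f$ and $k|\Pi_k(u-u_k')|\le1$, then $u'_k\to u$ by compactness, and upper semicontinuity applies. The argument for $g$ is the same.

The pair $f_k,g_k$ depends only on the projected variables and satisfies the hypotheses of Step 1 on $\Pi_k\X$. Hence the left side of \eqref{eq:functional} is at most $\max\{-\Gamma(\infty),m_k\}$, where $m_k=\sup J_{f_k,g_k}$. The sequence $m_k$ decreases, and it remains to show that $\lim m_k\le\sup J_{f,g}$.

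We may assume that the limit is finite. Choose $(U_k,w_k)$ with $U_k=\Pi_kU_k$ and $J_{f_k,g_k}(U_k,w_k)\ge m_k-1/k$. Since $g_k(U_k)>0$, the point $U_k$ is within $1/k$ of $\Pi_k(\mathrm{supp}\,g)$. Along a subsequence, $U_k\to U$ and $w_k\to w$ weakly. For each fixed $j$, monotonicity and upper semicontinuity give
\[
\lim_km_k\le\limsup_kJ_{f_j,g_j}(U_k,w_k)\le J_{f_j,g_j}(U,w).
\]
As $j\to\infty$, the right side decreases to $J_{f,g}(U,w)$ by monotone convergence.

\medskip\noindent\emph{Step 3: Borel functions.}
By Lusin's theorem, there are compact sets of measure arbitrarily close to one on which $f$ and $g$ are continuous. Setting the functions to zero outside these sets gives minorants to which Step 2 applies, with integrals arbitrarily close to $\mu_0(f)$ and $\E\,g$. The right side of \eqref{eq:functional} is increasing in $f$ and $g$, so the theorem follows. \qed

\section{Proof of Theorem \ref{thm:reduction}}\label{apx:reduction}

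\noindent\emph{Proof of \eqref{eq:hall}.}
This is a duality of the Hall--Strassen type \citep{strassen65}. Denote the right side by $\delta$. For bounded $W$ we have $\pi_W(A)\le\Pb(\sigma_A>0)$, so $\delta_n(\mu)\ge\delta$.

For the converse, let $\mathcal M$ be the set of laws of $U\theta$, where $U\sim\mu_0^{\otimes n}$ and $\theta$ has a bounded, jointly measurable conditional density $p(U,\theta)$ with respect to $\sigma$. Every such law has a bounded density with respect to $\mu_0$. So $\mathcal M$ is a convex subset of $L^1(\mu_0)$, and the Hahn--Banach theorem gives
\[
\inf_{\pi\in\mathcal M}\TV(\mu,\pi)=\sup_{0\le z\le1}\Big\{\mu(z)-\sup_{\pi\in\mathcal M}\pi(z)\Big\},
\]
where $z$ ranges over Borel functions. The laws $\pi_{-kz}$ belong to $\mathcal M$. As $k\to\infty$, bounded convergence gives
\[
\pi_{-kz}(z)\longrightarrow\E\operatorname*{ess\,sup}_{\theta}z(U\theta)=\int_0^1\Pb\big(\sigma_{\{z>t\}}>0\big)\,dt\ \ge\ \mu(z)-\delta .
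\]
Hence $\inf_{\pi\in\mathcal M}\TV(\mu,\pi)\le\delta$.

It remains to approximate a given $\pi\in\mathcal M$, with conditional density $p$, by laws $\pi_W$. On $L^\infty(\mu_0)$ define
\[
F(W)=\E\log\Ra(e^{-W})+\pi(W).
\]
This is well defined, because $\sigma_A=0$ almost surely when $\mu_0(A)=0$. It is Lipschitz, and its G\^ateaux derivative in the direction $z$ is $\pi(z)-\pi_W(z)$. The Gibbs variational inequality gives
\[
\log\Ra(e^{-W})(U)\ge-\int W(U\theta)\,p(U,\theta)\,\sigma(d\theta)-\log\|p\|_\infty ,
\]
so $F\ge-\log\|p\|_\infty$. By Ekeland's principle \citep{ekeland74}, a continuous, G\^ateaux differentiable function on a Banach space that is bounded below has derivatives of arbitrarily small norm. Thus $\TV(\pi,\pi_W)$ can be made arbitrarily small.

\medskip\noindent\emph{Proof of \eqref{eq:KLbound}.}
Fix $A$ and $\kappa>0$. Put $p_0=\Pb(\sigma_A=0)$ and $\gamma=\Gamma(\infty)$. Apply Theorem \ref{thm:functional} with
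\[
f=\exp\big(-\tfrac\gamma\kappa\,1_{A^c}\big),\qquad g=\exp\big(-\gamma\,1_{\{\sigma_A>0\}}\big).
\]
All three terms of $J_{f,g}(U,w)$ are nonpositive. If $\sigma_A(U)>0$, the second equals $-\gamma$. If $H(w)=\infty$, the third equals $-\gamma$. In the remaining case $w\{\theta:U\theta\in A\}=0$, and the first equals $-\gamma$. Therefore $\kappa\log\mu_0(f)+\log\E\,g\le-\gamma$.

The Gibbs and Jensen inequalities give
\[
\kappa\log\mu_0(f)\ge-\gamma(1-\mu(A))-\kappa\,\KL(\mu),\qquad\log\E\,g\ge-\gamma(1-p_0).
\]
Hence $\mu(A)+p_0-1\le\kappa\,\KL(\mu)/\gamma$. As $\kappa\to0$, the ratio $\gamma/\kappa$ tends to $a(1-\ell(0))\ge a-a_0=n_*/2$. Now use \eqref{eq:hall}.

\medskip\noindent\emph{Proof of \eqref{eq:Lbound}.}
Fix $A$, keep the notation $p_0$, and put $x=\min\{1,e^L\mu_0(A)\}$. Then $\mu(A)\le\mu(\varrho>e^L)+x$. For $0<\kappa\le1$, inequality \eqref{eq:chernoff} with $b=1$ gives
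\[
x+p_0-1\le xp_0\le x^\kappa p_0\le e^{\kappa(L+a_0)}(1+\kappa)^{-a}\le\exp\big\{-\kappa(a-a_0-L)+a\kappa^2/2\big\}.
\]
Take $\kappa=(a-a_0-L)/a$. The exponent becomes $-(n_*-2L)^2/(4(n-1))$, and \eqref{eq:hall} completes the proof. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{apx:minimax}

The upper bounds follow from Theorem \ref{thm:reduction}, since $n_*=n-O(\log n)$.

For the lower bounds, fix $n$, a prior-based reduction $V$, and numbers $s>0$ and $p\in(0,1]$. Define $L(s)=-\log\mu_0(v_1\ge s)$. Let $T_Nu=(v_1(u),\dots,v_N(u))$. For a unit vector $\omega\in\R^N$, set
\[
\mu_\omega=(1-p)\mu_0+p\,\mu_0\big(\,\cdot\mid\langle\omega,T_Nu\rangle\ge s\big).
\]
Its density is at most $e^{L(s)}$, and $\KL(\mu_\omega)\le pL(s)$ by convexity. We claim that
\begin{equation}\label{eq:lower}
\sup_{N,\omega}\err(V,\mu_\omega)\ge p-\Pb(\chi_n\ge s).
\end{equation}

Fix $\eps>0$ and let
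\[
A_\omega=\big\{u:\ \langle\omega,T_Nu\rangle\ge s,\ |T_Nu|\le(1+\eps)\sqrt N\big\}.
\]
By the law of large numbers, $\mu_\omega(A_\omega)\ge p-o(1)$ as $N\to\infty$, uniformly in $\omega$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto $T_NV$, a random subspace of dimension at most $n$. If $V$ contains a point of $A_\omega$, then
\begin{equation}\label{eq:proj}
\sqrt N\,|\Pi\omega|\ge\frac s{1+\eps}.
\end{equation}
Now take $\omega$ uniform on $\mathbb S^{N-1}$ and independent of $V$. Given $V$, the variable $\sqrt N|\Pi\omega|$ is stochastically dominated by $\sqrt N|(\omega_1,\dots,\omega_n)|$, which converges in law to $\chi_n$. So for each $N$ there is a deterministic $\omega$ for which \eqref{eq:proj} has probability at most $\Pb(\chi_n\ge s/(1+\eps))+o(1)$. Every random $u\in V$ lies in $A_\omega$ with at most this probability. Letting $N\to\infty$ and then $\eps\to0$ proves \eqref{eq:lower}.

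For (i), take $s=\sqrt n+2\sqrt{\log n}$. Gaussian concentration gives $\Pb(\chi_n\ge s)\le n^{-2}$. Also $L(s)=s^2/2+O(\log s)=(1+o(1))n/2$. With $p=\min\{1,K/L(s)\}$ we have $\KL(\mu_\omega)\le K$. The right side of \eqref{eq:lower} is then at least $(1-o(1))\min\{1,2K/n\}$, uniformly in $K\ge1$.

For (ii), suppose that $(2L-n)/\sqrt n\to\infty$. Decreasing $L$ only shrinks the class of posteriors, so we may assume $L\le n$. Take $p=1$ and choose $s$ with $L(s)=L$. Then $s^2=2L-O(\log n)$, and $\Pb(\chi_n^2\ge s^2)\to0$ by Chebyshev's inequality. \qed

\section{Proof of Theorem \ref{thm:gibbs}}\label{apx:gibbs}

We use two standard properties of Gaussian measures \citep{bakry14}. Let $\xi,\xi'\sim\mu_0$ be independent and let $|\tau|\le1$.

First, for bounded $f\ge0$, the function $k_f(\tau)=\E f(\xi)f(\tau\xi+\sqrt{1-\tau^2}\,\xi')$ is a power series in $\tau$ with nonnegative coefficients. Hypercontractivity gives $k_f(\tau)\le\|f\|_{1+|\tau|}^2$. So if $\mu_0(f)=1$ and $f\le e^M$, then
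\begin{equation}\label{eq:hyper}
k_f(\tau)\le\exp\frac{2M|\tau|}{1+|\tau|}.
\end{equation}
Second, if $u\sim\nu$ is independent of $\xi$, then
\begin{equation}\label{eq:decay}
\KL\big(\mathrm{Law}(\tau u+\sqrt{1-\tau^2}\,\xi)\big)\le\tau^2\,\KL(\nu).
\end{equation}

From now on, $\tau$ is the first coordinate of a uniform point of $\Sp$. Its density is at most $\sqrt n\,(1-\tau^2)^{(n-3)/2}$. It satisfies $\E\tau^2=1/n$, $\E\tau^4\le3/n^2$ and $\E e^{x|\tau|}\le2e^{x^2/(2n)}$. The inner product of two independent uniform points has the same law, so $\E(\Ra f)^2=\E\,k_f(\tau)$. The next lemma adapts the hypercontractive argument of \cite{klartag11}.

\begin{lem}\label{lem:var}
If $\mu_0(f)=1$ and $0\le f\le e^M$ with $M\ge1$, then $\E|\Ra f-1|\le8M/\sqrt n$.
\end{lem}
\begin{proof}
The left side is at most $2$, so we may assume $M^2\le n/16$. Let $k^{\rm ev}$ be the even part of $k_f$. For $|\tau|\le1/M$, positivity of the coefficients gives $k^{\rm ev}(\tau)-1\le M^2\tau^2k_f(1/M)\le e^2M^2\tau^2$. For $|\tau|>1/M$, we have $k^{\rm ev}(\tau)\le e^{2M|\tau|}$. Since $\tau$ is symmetric,
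\[
\mathrm{Var}(\Ra f)=\E\,k^{\rm ev}(\tau)-1\le e^2M^2\,\E\big[\tau^2e^{2M|\tau|}\big]\le e^2\sqrt6\,\frac{M^2}n\,e^{4M^2/n}\le\frac{25M^2}n. \qedhere
\]
\end{proof}

\noindent\emph{Proof of (i).}
Let $A_0=\{\varrho\le1\}$ and $A_j=\{e^{j-1}<\varrho\le e^j\}$ for $j\ge1$. Put $p_j=\mu(A_j)$ and $\bar\jmath=\sum_jjp_j$. Then $\bar\jmath\le1+\mu(\log_+\varrho)\le\KL(\mu)+1+1/e$. Comparison with the probabilities $2^{-j-1}$ gives $\sum_jp_j\log(1/p_j)\le(1+\bar\jmath)\log2$. For each $j$ with $p_j>0$, apply Lemma \ref{lem:var} to $\varrho1_{A_j}/p_j$ with $M=1+j+\log(1/p_j)$. Summing,
\[
\E|\Ra\varrho-1|\le\frac8{\sqrt n}(1+\log2)(1+\bar\jmath)\le\frac{8(2\KL(\mu)+5)}{\sqrt n}.
\]
For every Borel set $A$,
\[
\mu(A)-\pi_\Phi(A)\le\E\Big[\frac{\Ra(\varrho1_A)}{\Ra\varrho}\,(\Ra\varrho-1)\Big]\le\E(\Ra\varrho-1)_+=\tfrac12\E|\Ra\varrho-1| .
\]
This proves (i).

\medskip\noindent\emph{Proof of (ii).}
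Cheeger's inequality \citep{lawler88} gives $\gap(P_n)\ge\phi^2/2$ if $Q(A,A^c)\ge\phi\,\mu(A)$ whenever $0<\mu(A)\le1/2$. We verify this with $\phi=1/8$. Fix such a set $A$, and put
\[
\alpha=\Ra(\varrho1_A),\qquad\beta=\Ra(\varrho1_{A^c}),\qquad M=L+\log\frac1{\mu(A)} .
\]
The densities $f=\varrho1_A/\mu(A)$ and $\tilde f=\varrho1_{A^c}/\mu(A^c)$ are both at most $e^M$. Also $\tilde f\le e^{2L}$.

Suppose first that $M\le\sqrt n/64$. By Lemma \ref{lem:var} and Markov's inequality, each of the events $\alpha<\mu(A)/2$ and $\beta<\mu(A^c)/2$ has probability at most $1/4$. Since $\alpha\beta/(\alpha+\beta)\ge\frac12\min\{\alpha,\beta\}$, formula \eqref{eq:flow} gives $Q(A,A^c)\ge\mu(A)/8$.

Suppose now that $M>\sqrt n/64$. Taking $C_0$ large makes $n$, $M$, $M/L$ and $\sqrt n/L$ as large as we wish. Let $\Pb_A$ be the law of $U$ when $u_1\sim\mu(\cdot\mid A)$ and the other elements are independent prior draws. By \eqref{eq:plant} and \eqref{eq:flow},
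\begin{equation}\label{eq:escape}
\frac{Q(A,A^c)}{\mu(A)}=\E_A\frac\beta{\alpha+\beta}.
\end{equation}
We shall show that $\alpha\le\beta$ with $\Pb_A$-probability at least $1/2$.

\emph{Upper bound on $\alpha$.} By \eqref{eq:plant} and \eqref{eq:hyper},
\[
\E_A\alpha=\mu(A)\,\E(\Ra f)^2\le e^L\,\E\exp\Big(-M\,\frac{1-|\tau|}{1+|\tau|}\Big).
\]
For $|\tau|\le1/2$, the last exponential is at most $e^{-M/3}$. For all $|\tau|<1$, it is at most $e^{-M(1-\tau^2)/4}\le4/(M(1-\tau^2))$. Hence, for large $C_0$,
\[
\E_A\alpha\le e^{L-M/3}+\frac4M\,e^L\sqrt n\,(3/4)^{(n-5)/2}\le\frac1M .
\]
So $\alpha\le4/M$ with $\Pb_A$-probability at least $3/4$.

\emph{Lower bound on $\beta$.} Write $(\theta_1,\theta_2)=\rho(\cos\omega,\sin\omega)$. Under $\sigma$, the angle $\omega$ is uniform and independent of $(\rho,\theta_3,\dots,\theta_n)$. Thus $\beta/\mu(A^c)$ is the average over $\omega$ of
\[
T_\omega=T(u_1\cos\omega+u_2\sin\omega,\,u_3,\dots,u_n),\qquad
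T(x,u_3,\dots,u_n):=\int\tilde f\Big(\rho x+\sum_{j\ge3}\theta_ju_j\Big)\sigma(d\theta).
\]
Suppose for the moment that the arguments of $T$ are independent prior draws. Then $\E T=1$. Two points $\theta,\theta'$ give arguments of $\tilde f$ with correlation $\rho\rho'+\sum_{j\ge3}\theta_j\theta_j'$. Its absolute value is at most $|\langle\theta,\theta'\rangle|+2|\theta_1|+2|\theta_2|$. By \eqref{eq:hyper} and convexity of the exponential, $\E T^2\le\E e^{20L|\tau|}$. This is at most $1+1/64$ for large $C_0$, because $\E e^{x|\tau|}\le1+x\sqrt{2/n}\,e^{x^2/n}$ for $x\ge0$. Chebyshev's inequality then gives $\Pb(T<1/2)\le1/16$.

Let $\Omega=\{\omega:|\cos\omega|\le1/(16\sqrt M)\}$. Its normalized measure is at least $1/(26\sqrt M)$. Since $\KL(\mu(\cdot\mid A))\le M$, inequality \eqref{eq:decay} and Pinsker's inequality show that, for $\omega\in\Omega$, the $\Pb_A$-law of $u_1\cos\omega+u_2\sin\omega$ is within $1/16$ of $\mu_0$ in total variation. Hence $\Pb_A(T_\omega<1/2)\le1/8$ for each $\omega\in\Omega$. By Markov's inequality, with $\Pb_A$-probability at least $3/4$ we have $T_\omega\ge1/2$ on at least half of $\Omega$. On that event $\beta\ge1/(208\sqrt M)$.

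For $M\ge832^2$, the two bounds give $\alpha\le\beta$ with probability at least $1/2$. So \eqref{eq:escape} is at least $1/4$, and (ii) follows.

\medskip\noindent\emph{Proof of (iii).}
Let $A=\{v_1\ge s\}$ with $\mu_0(A)=e^{-L}$. For $L\ge4$, the usual lower bound on the Gaussian tail gives $s^2\ge L$. Take
\[
\varrho=\tfrac12+\tfrac12e^L1_A\le e^L .
\]
Then $\mu(A)\ge1/2$ and $\mu(A^c)\ge1/4$. We have $\Ra\varrho\ge1/2$, $\Ra(\varrho1_A)\le e^L\sigma_A$ and $\Ra(\varrho1_{A^c})\le1/2$. Therefore
\[
\pi_\Phi(A)\le\E\min\{1,2e^L\sigma_A\},\qquad Q(A,A^c)\le\tfrac12\pi_\Phi(A).
\]
The variable $Y=\sum_jv_1(u_j)^2$ is invariant under $U\mapsto UO$. Splitting at $Y=n+s^2/2$ and using \eqref{eq:plant},
\begin{align*}
\pi_\Phi(A)&\le\Pb(Y\ge n+s^2/2)+2\,\Pb(Y<n+s^2/2\mid u_1\in A)\\
&\le\Pb(\chi_n^2\ge n+s^2/2)+2\,\Pb(\chi^2_{n-1}<n-s^2/2)\le C'e^{-c\min\{L,\,L^2/n\}} .
\end{align*}
The last step is the standard chi-square tail bound, with $s^2\ge L\ge4$. Finally,
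\[
\TV(\pi_\Phi,\mu)\ge\tfrac12-\pi_\Phi(A),\qquad
\gap(P_n)\le\frac{Q(A,A^c)}{\mu(A)\mu(A^c)}\le4\,\pi_\Phi(A).
\]
This proves (iii). \qed

\end{document}
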